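# Anchor Doubling for Sparse Bandit Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit phase retrieval with a $k$-sparse parameter $\theta\in\mathbb R^d$: a learner chooses actions $a$ in the unit ball and observes $\langle a,\theta\rangle^2$ in Gaussian noise. We prove that the minimax regret over $T$ rounds is $\min\{T,\sqrt{dkT\log(ek)}\}$ up to a universal constant, and attain it in polynomial time. The best previous guarantee was $\tilde O(d\sqrt T)$. The algorithm finds one large coordinate, uses it to linearize the measurements, and repeatedly doubles its squared correlation with $\theta$ on growing random sets of coordinates. We also show that estimating the direction of $\theta$ to squared error $\varepsilon$ takes $\Theta(dk\|\theta\|^{-4}(\log k+1/\varepsilon))$ adaptive measurements, whereas non-adaptive designs need $\Omega(d^2k\|\theta\|^{-4})$ once $k$ exceeds a constant. The regret bound extends to approximately sparse parameters and is sharp on every unit $\ell_q$ ball with $0<q\le2$.

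## 1 Introduction

Bandit phase retrieval is the problem of maximizing an unknown rank-one quadratic form from noisy evaluations. It models the tuning of a sensor that records intensity but not phase, under a power constraint. It is also one of the simplest non-concave bandit problems. An action that is nearly orthogonal to the parameter earns little reward and reveals little information, so the rate of learning depends on how much has already been learned.

Without sparsity, the problem is well understood. The bandit PCA algorithm of Kotłowski and Neu (2019) has regret $\tilde O(d^{3/2}\sqrt T)$ in an adversarial version. Lattimore and Hao (2021) proved that the stochastic minimax regret is $\tilde\Theta(d\sqrt T)$, and Huang et al. (2021) reached this rate with a noisy power method. Rajaraman et al. (2024) studied the initial burn-in period for more general link functions.

These methods do not benefit from sparsity, the standard structural assumption in high dimensions. For linear rewards, a $k$-sparse parameter allows regret $\tilde O(\sqrt{dkT})$ (Abbasi-Yadkori et al., 2012). Applying that result to $\theta\theta^\top$, which has dimension $d^2$ and sparsity $k^2$, gives $\tilde O(dk\sqrt T)$. This is worse than ignoring sparsity. To our knowledge, the minimax regret of the sparse problem has not been determined, even up to logarithmic factors.

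The difficulty is the start. A random dense action has mean reward of order $1/d$, so about $d^2$ such actions are needed to notice the signal. A coordinate action can have a much larger reward, but it says nothing about the signs of $\theta$.

### 1.1 Our Contributions

We determine the minimax regret and the adaptive sample complexity up to universal constants.

First, we introduce *anchor doubling*, which reaches constant correlation with $\theta$ in $O(dk\log(ek)/\|\theta\|^4)$ rounds. We also prove that under any policy, the expected reward grows at most exponentially, at rate $O(\|\theta\|^4/(dk))$, from an initial level of order $\|\theta\|^2/k$. The factor $\log k$ is therefore necessary. The usual factor $\log d$ of sparse estimation does not appear.

Second, we find the adaptive sample complexity of estimation. For constant accuracy, adaptivity saves a factor of order at least $d/\log k$. With linear measurements, it saves at most a logarithmic factor in the worst case (Arias-Castro et al., 2013).

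Third, we show that the minimax regret is of order $\min\{T,\sqrt{dkT\log(ek)}\}$ for all $d\ge2$, $k\le d$ and $T$. The upper bound is an oracle inequality that holds for every $\theta$, sparse or not. To attain it, the learner needs to know either $k$ or $\|\theta\|$.

## 2 Sparse Bandit Phase Retrieval

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\theta_P$ for $\theta$ with the entries outside $P\subseteq[d]$ set to zero. The squared entries in decreasing order are $\theta_{(1)}^2\ge\dots\ge\theta_{(d)}^2$. The letters $c,C,C_1,C_2$ and the symbols $\lesssim,\asymp$ refer to universal constants, which we have not optimized.

Let $d\ge2$ and $r=\|\theta\|\le1$. In round $t$ the learner chooses $a_t$ with $\|a_t\|\le1$ and observes
$$Y_t=\langle a_t,\theta\rangle^2+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,1)\ \text{independent}.$$
The action may depend on past observations and on internal randomness. The regret is
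$$R_T(\theta)=\mathbb E\sum_{t=1}^T\big(r^2-\langle a_t,\theta\rangle^2\big).$$
For $1\le k\le d$, define
$$L_k=\log(ek),\qquad g(k)=\sqrt{dkTL_k},\qquad \Delta_k=\sum_{i>k}\theta_{(i)}^2 .$$
Thus $\theta$ is $k$-sparse exactly when $\Delta_k=0$.

The estimation error of a unit vector $v$ is $\sin^2(v,\theta)=1-\langle v,\theta\rangle^2/r^2$. We write $\operatorname{dir}(\hat\mu)=\hat\mu/\|\hat\mu\|$, with $\operatorname{dir}(0)=e_1$. For all $\mu$ and $\hat\mu$,
$$\|\mu\|^2-\langle\operatorname{dir}(\hat\mu),\mu\rangle^2\le\|\hat\mu-\mu\|^2,\tag{1}$$
because the left side is the squared distance from $\mu$ to a line containing $\hat\mu$.

## 3 Anchor Doubling

Fix a unit vector $u$, called the *anchor*. The actions $(u\pm e_i)/2$ lie in the unit ball, and
$$\Big\langle\frac{u+e_i}2,\theta\Big\rangle^2-\Big\langle\frac{u-e_i}2,\theta\Big\rangle^2=\langle u,\theta\rangle\,\theta_i .$$
To *probe coordinate $i$ at precision* $\sigma\le1$, we play this pair $\lceil2/\sigma^2\rceil$ times and average the differences. This takes at most $6/\sigma^2$ rounds. The outcome is Gaussian with mean $\langle u,\theta\rangle\theta_i$ and variance at most $\sigma^2$.

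Lattimore and Hao (2021) use this kind of linearization around a warm start. Initializing at a single large coordinate, and reading off the others from one linearized step, is the technique of Wu and Rebeschini (2021) for sparse phase retrieval with Gaussian designs.

Our first subroutine is a variant of distilled sensing and sequential thresholding (Haupt et al., 2011; Malloy and Nowak, 2014). It stops when the candidate set no longer shrinks quickly, so it does not need the sparsity.

> **Algorithm 1:** $\mathrm{Sieve}(u,P,\tau)$
>
> 1. Set $A_0=P$ and $j=0$.
> 2. While $0<|A_j|\le4^{-j}|P|$: probe each $i\in A_j$ at precision $2^{-j/2}\tau$, let $A_{j+1}$ contain those whose outcome has magnitude at least $5\tau$, and increase $j$ by one.
> 3. Probe each $i\in A_j$ afresh at precision $\tau$, and call the outcome $\hat\mu_i$. Set all other entries to zero and return $\hat\mu$.

We also use median elimination (Even-Dar et al., 2006), denoted by $\mathrm{Select}(P,\epsilon)$ for $\epsilon\le1$. It plays coordinate actions for at most $C|P|/\epsilon^2$ rounds. With probability at least $1-1/200$, it returns $I\in P$ with $\theta_I^2\ge\max_{i\in P}\theta_i^2-\epsilon$. Appendix C recalls the proof for Gaussian noise.

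A weak anchor makes probes expensive, so we cannot afford to probe all coordinates with it. We probe a random set just large enough to yield a better anchor. Fix $\eta=1/2400$ and $K=10^6$. The input $\rho\in(0,1]$ below is a guess of a lower bound on $r^2$.

> **Algorithm 2:** Anchor doubling, with inputs $k$ and $\rho$
>
> *Stage one.*
> 1. For each power of two $m\in[1,k]$, draw a uniform subset $P_m\subseteq[d]$ of size $\min\{d,\lceil6d/m\rceil\}$. Set $I_m=\mathrm{Select}\big(P_m,\rho/(32\sqrt{mk})\big)$.
> 2. Set $I=\mathrm{Select}\big(\{I_m\}_m,\rho/(32k)\big)$ and $u=e_I$.
> 3. Play $u$ for $\lceil(96k/\rho)^2\rceil$ rounds, with average reward $\bar Y$. Set $x=\max\{\bar Y-\rho/(32k),\ \rho/(8k)\}$.
>
> *Stage two.* While $x\le\rho/K$, repeat steps 4 and 5.
>
> 4. Set $p=Kx/\rho$ and $\tau^2=\eta x\rho/k$. Draw a uniform subset $P\subseteq[d]$ of size $\lceil pd\rceil$.
> 5. Replace $u$ by $\operatorname{dir}(\mathrm{Sieve}(u,P,\tau))$ and $x$ by $2x$.
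>
> Return $u$.

The variable $x$ tracks a lower bound on $\langle u,\theta\rangle^2$. Appendix A explains the choice of $p$ and $\tau$.

## 4 Weak recovery

This section determines the cost of reaching constant correlation with $\theta$. The three lemmas are proved in Appendices B–D. The first says that the sieve attains the risk of ideal thresholding, with no logarithmic loss.

**Lemma 1 (Sieve).** *Let $P\neq\emptyset$, $0<\tau\le1$ and $\mu=\langle u,\theta\rangle\theta_P$. Algorithm 1 uses at most $18|P|/\tau^2$ rounds. For every real $s\ge1$ with $\sum_i\min\{\mu_i^2,\tau^2\}\le s\tau^2$,*
$$\mathbb P\big(\|\hat\mu-\mu\|^2>75s\tau^2\big)\le3e^{-s}.$$

The failure probability decreases with $s$, and $s$ grows as the anchor improves. This lets us sum the failure probabilities over all doublings without extra samples.

**Lemma 2 (Anchor doubling).** *Algorithm 2 always uses at most $C_1dkL_k/\rho^2$ rounds. If $\rho\le r^2$ and $\Delta_k\le\eta r^2$, then with probability at least $15/16$ its output satisfies $\langle u,\theta\rangle^2\ge\rho/K$.*

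For the converse, define a prior $\Pi(k,\rho)$. Take $k$ disjoint blocks of $\ell=\lfloor d/k\rfloor$ coordinates. For each block $b$, independently draw a uniform position $J_b$ in the block, a uniform sign $\sigma_b$, and a uniform bit $\xi_b\in\{0,1\}$. Set
$$\theta=\beta\sum_{b=1}^k\xi_b\sigma_be_{J_b},\qquad\beta^2=\rho/k.\tag{2}$$
Then $\theta$ is $k$-sparse, $\|\theta\|^2\le\rho$ and $\mathbb E\|\theta\|^2=\rho/2$.

**Lemma 3 (Growth limit).** *Let $\theta\sim\Pi(k,\rho)$. Under any policy, every $v$ in the unit ball that is computed from the first $n\ge0$ rounds satisfies*
$$\mathbb E\langle v,\theta\rangle^2\le\frac{3\rho}k\exp\Big(\frac{64\rho^2n}{dk}\Big).$$
*If the actions are chosen in advance, possibly at random, then*
$$\mathbb E\langle v,\theta\rangle^2\le\frac{2\rho}k\Big(1+\frac{8\rho^2n}{d^2}\Big).$$

## 5 Parameter estimation

Let $\Theta(k,\rho)$ be the set of $k$-sparse vectors with $\rho/4\le\|\theta\|^2\le\rho$. Call a policy *$\varepsilon$-accurate* if, for every $\theta\in\Theta(k,\rho)$, it outputs a unit vector $v$ with $\sin^2(v,\theta)\le\varepsilon$ with probability at least $3/4$.

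**Theorem 4.** *Let $2\le k\le d$, $0<\rho\le1$ and $0<\varepsilon\le1/128$. The smallest number $n$ of measurements used by an $\varepsilon$-accurate policy satisfies*
$$n\asymp\frac{dk}{\rho^2}\Big(\log k+\frac1\varepsilon\Big).$$
*The upper bound is attained in polynomial time by a policy that is given only $n$ and $\rho$. If $k\ge2^{12}$, a non-adaptive policy needs $n\gtrsim d^2k/\rho^2$ even to be $\tfrac12$-accurate.*

*Proof.* For the upper bound, let $\bar k\le d$ be the largest integer for which the budget in Lemma 2, with inputs $(\bar k,\rho/4)$, is at most $n/2$. Run Algorithm 2 with these inputs, and output $v=\operatorname{dir}(\mathrm{Sieve}(u,[d],\tau))$ with $\tau^2=36d/n$.

If $n$ is a large enough multiple of the stated rate, then $\bar k\ge k$ and $\tau\le1$. Apply Lemma 2, Lemma 1 with $s=3k$, and (1). With probability at least $1-1/16-3e^{-3}>3/4$,
$$\sin^2(v,\theta)\le\frac{225k\tau^2}{\langle u,\theta\rangle^2r^2}\lesssim\frac{dk}{n\rho^2}.$$

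For the lower bounds, a draw from $\Pi(k,\rho)$ lies in $\Theta(k,\rho)$ with probability at least $1/2$. A $\frac12$-accurate policy therefore has
$$\mathbb E\langle v,\theta\rangle^2\ge\frac12\cdot\frac34\cdot\frac12\cdot\frac\rho4=\frac{3\rho}{64}.$$
For $k\ge2^{12}$, Lemma 3 gives $n\ge dk\log k/(128\rho^2)$, and $n\gtrsim d^2k/\rho^2$ in the non-adaptive case. Appendix E proves $n\gtrsim dk/(\varepsilon\rho^2)$ for all $k\ge2$. This also covers the logarithmic term when $k<2^{12}$. ∎

## 6 Regret minimization

When $r$ is unknown, we try decreasing guesses and test each anchor by playing it.

> **Algorithm 3:** Explore then commit, with inputs $k$ and $T$
>
> For $j=0,1,2,\dots$, with $\rho_j=2^{-j}$:
> 1. Obtain $u$ from Algorithm 2 with inputs $(k,\rho_j)$.
> 2. Play $u$ for $\lceil\sqrt T/\rho_j+24K^2/\rho_j^2\rceil$ rounds. *Accept* if the average reward is at least $\rho_j/(2K)$.
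> 3. Upon acceptance, compute $v=\operatorname{dir}(\mathrm{Sieve}(u,[d],\tau))$ with $\tau^2=\min\{1,\rho_j\sqrt{d/(kT)}\}$, and play $v$ from then on.
>
> Stop after $T$ rounds.

Besides drawing random subsets, the algorithm only averages, sorts, thresholds and normalizes. It therefore runs in polynomial time.

**Theorem 5.** *For every $\theta$ in the unit ball, Algorithm 3 satisfies*
$$R_T(\theta)\le C_2\Big(\sqrt{dkT\log(ek)}+T\Delta_k\Big).$$

*Proof.* The bound $R_T\le Tr^2$ suffices if $\Delta_k>\eta r^2$ or $r^4T\le dkL_k$. Assume that neither holds. Then $T>dk$, so $\tau^2=\rho_j\sqrt{d/(kT)}$. For the analysis, let the algorithm continue beyond round $T$ until it commits. The regret is at most $r^2$ times the expected number of exploration rounds, plus $T\,\mathbb E[r^2-\langle v,\theta\rangle^2]$.

Choose $j_0$ with $\rho_{j_0}\le r^2<2\rho_{j_0}$. By Lemma 2 and the Gaussian tail bound, each phase $j\ge j_0$ that is reached accepts with probability at least $1-1/16-e^{-3}\ge7/8$. The probability of reaching phase $j$ is thus
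$$\pi_j\le\min\{1,8^{j_0-j}\}.$$
In particular, $r^2\pi_j\le2\rho_j$ for every $j$.

*Exploration.* Phase $j$, including a possible final sieve, takes $O(dkL_k/\rho_j^2+\sqrt{dkT}/\rho_j)$ rounds. Up to a constant, exploration contributes at most
$$r^2\sum_j\pi_j\Big(\frac{dkL_k}{\rho_j^2}+\frac{\sqrt{dkT}}{\rho_j}\Big)\lesssim\frac{dkL_k}{r^2}+\sqrt{dkT}\lesssim g(k).$$

*Acceptance of a weak anchor.* If $\langle u,\theta\rangle^2<\rho_j/(4K)$, then phase $j$ accepts with probability at most $e^{-c\rho_j\sqrt T}$, where $c=1/(32K^2)$. These events contribute at most
$$Tr^2\sum_j\pi_je^{-c\rho_j\sqrt T}\le2\sqrt T\sum_j\rho_j\sqrt T\,e^{-c\rho_j\sqrt T}\lesssim\sqrt T,$$
because the numbers $\rho_j\sqrt T$ form a geometric sequence.

*Acceptance of a strong anchor.* Otherwise $\alpha=\langle u,\theta\rangle$ satisfies $\alpha^2\ge\rho_j/(4K)$. For $\mu=\alpha\theta$ we have $\sum_i\min\{\mu_i^2,\tau^2\}\le k\tau^2+\alpha^2\Delta_k$. Integrate the tail bound of Lemma 1 and apply (1). Conditionally on the history before the sieve,
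$$\mathbb E\big[r^2-\langle v,\theta\rangle^2\big]\le\frac{\mathbb E\|\hat\mu-\mu\|^2}{\alpha^2}\lesssim\frac{k\tau^2}{\rho_j}+\Delta_k=\sqrt{\frac{dk}T}+\Delta_k .$$
Multiplying by $T$ completes the proof. ∎

**Theorem 6.** *Let $0<\rho\le1$. For every policy there is a $k$-sparse $\theta$, with entries of magnitude at most $\sqrt{\rho/k}$, such that $R_T(\theta)\gtrsim\min\{\rho T,g(k)\}$.*

*Proof.* If $k\ge144$, draw $\theta$ from $\Pi(k,\rho')$ with $\rho'=\min\{\rho,\sqrt{dk\log k/(128T)}\}$. Lemma 3, applied to $v=a_t$, gives $\mathbb E\langle a_t,\theta\rangle^2\le3\rho'/\sqrt k\le\rho'/4$. Since $\mathbb E\|\theta\|^2=\rho'/2$, the average regret is at least $\rho'T/4$.

If $k<144$, let $\mathbb P_i$ be the law of the history under $\theta=\beta e_i$, where $\beta^2=\min\{\rho/k,\sqrt{d/(4T)}\}$. Let $\mathbb P_0$ be the law under $\theta=0$. Then
$$\frac1d\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\beta^4}{2d}\,\mathbb E_0\sum_{t,i}a_{ti}^4\le\frac18 .$$
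By the inequalities of Pinsker and Jensen, $\frac1d\sum_i\mathbb E_i[\frac1T\sum_ta_{ti}^2]\le\frac1d+\frac14\le\frac34$. The average regret is at least $\beta^2T/4$. ∎

Together, these theorems give our main result.

**Corollary 7.** *The minimax regret over $k$-sparse vectors in the unit ball is of order*
$$\min\Big\{T,\sqrt{dkT\log(ek)}\Big\}.$$
*For $0<q\le2$, the minimax regret over $\{\|\theta\|_q\le1\}$ is of order $\max_{k\le d}\min\{Tk^{1-2/q},g(k)\}$.*

*Proof.* The first claim follows from Theorem 5, Theorem 6 with $\rho=1$, and $R_T\le T$. The lower bound in the second claim is Theorem 6 with $\rho=k^{1-2/q}$.

For the upper bound, $\|\theta\|_q\le1$ implies $\Delta_k\le|\theta_{(k)}|^{2-q}\le k^{1-2/q}$. Let $k\le d$ be the largest integer with $g(k)\le Tk^{1-2/q}$. If there is none, use $R_T\le T$. If $k=d$, apply Theorem 5 with $\Delta_d=0$. Otherwise apply it with $k+1$, and use $T\Delta_{k+1}\le g(k+1)\le2g(k)$. ∎

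For example, the rate on the $\ell_1$ ball is $T^{2/3}(d\log(eT/d))^{1/3}$ when $d\le T\le d^4$.

Knowledge of the norm can replace knowledge of the sparsity.

**Corollary 8.** *If $r$ is known, a single polynomial-time policy satisfies $R_T(\theta)\lesssim\min_{k\le d}\{g(k)+T\Delta_k\}$.*

*Proof.* For $l=0,1,\dots$, run Algorithm 3 with inputs $k_l=\min\{2^l,d\}$ and $T$. Abandon run $l$ once its sum of $r^2-Y_t$ exceeds $(8C_2+8)g(k_l)$. This sum differs from the accumulated regret by a Gaussian random walk, whose maximal absolute value has mean at most $2\sqrt T$. Each run that starts thus has expected regret $O(g(k_l))$.

Let $l_*$ be the first index with $T\Delta_{k_l}\le g(k_l)$. By Theorem 5 and Markov's inequality, each run $l\ge l_*$ is abandoned with probability at most $1/4$. Since $g(k_{l+1})\le2g(k_l)$, summing two geometric series bounds the total regret by $O(g(k_{l_*}))$.

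It remains to check that $g(k)+T\Delta_k\ge g(k_{l_*})/2$ for all $k$. This is immediate if $l_*=0$ or $k\ge k_{l_*-1}$. For smaller $k$, we have $T\Delta_k\ge T\Delta_{k_{l_*-1}}>g(k_{l_*-1})\ge g(k_{l_*})/2$. ∎

**Remark 1 (Comparison with earlier lower bounds).** Rajaraman et al. (2024) bound the progress of dense ridge bandits through a recursion between correlation and information. The total information is too coarse a measure here, since it does not charge the learner for probing zero coordinates. Our recursion uses only the information about the signs. We bound it by deleting one coordinate at a time, a comparison used for linear sensing by Arias-Castro et al. (2013). This gains the required factor $d/k$.

## 7 Conclusion

We determined the minimax regret and the adaptive sample complexity of sparse bandit phase retrieval up to universal constants, and attained both in polynomial time. The factor $\log k$ counts the doublings from one coordinate to a constant fraction of the signal, and no policy avoids it.

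Our regret bounds assume that either $k$ or $\|\theta\|$ is known. We have not determined the cost of knowing neither. Other link functions and action sets are also left open.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

E. Arias-Castro, E. J. Candès and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*, 2011.

B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

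W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.

T. Lattimore and B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.

M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*, 2014.

N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 2024.

F. Wu and P. Rebeschini. Hadamard Wirtinger flow for sparse phase retrieval. *AISTATS*, 2021.

## Appendix A: The Cost of One Doubling

This appendix is informal and is not used in the proofs. Suppose that $\theta$ has $k$ entries equal to $\pm1/\sqrt k$. Testing a coordinate directly takes about $k^2$ rounds, and one coordinate in $d/k$ is nonzero. The first anchor therefore costs about $dk$ rounds.

Given an anchor with $\langle u,\theta\rangle^2=x$, testing a coordinate takes about $k/x$ rounds. Testing all of them would cost $dk/x$, which is $dk^2$ at the start. However, a random set of $O(xd)$ coordinates already carries energy $2x$, and testing it costs about $dk$ whatever the value of $x$. Going from $x=1/k$ to a constant takes about $\log k$ such steps.

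## Appendix B: Proof of Lemma 1

Level $j$ uses at most $4^{-j}|P|\cdot6\cdot2^j/\tau^2$ rounds, and the last step uses at most $6|P|/\tau^2$. The sum is at most $18|P|/\tau^2$.

For a standard Gaussian $Z$ and $w\in[0,1]$, we have $\mathbb Ee^{wZ^2/4}=(1-w/2)^{-1/2}\le e^{w/2}$. Hence, for independent standard Gaussians and weights in $[0,1]$ of total at most $2s$,
$$\mathbb P\Big(\sum_hw_hZ_h^2>8s\Big)\le e^{-s}.\tag{3}$$

Generate the noise of all potential probes in advance. At level $j$, the error for coordinate $i$ has magnitude at most $2^{-j/2}\tau|Z_{ij}|$, where the $Z_{ij}$ are independent standard Gaussians. Call $i\in P$ *large* if $|\mu_i|>\tau$, and *small* otherwise. There are at most $s$ large coordinates, and the small ones have total energy at most $s\tau^2$.

**Discarded coordinates.** If $i$ is discarded at level $j$, then $|\mu_i|\le5\tau+2^{-j/2}\tau|Z_{ij}|$. The discarded large coordinates thus have energy at most
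$$50s\tau^2+2\tau^2\sum_{i\text{ large}}\sum_{j\ge0}2^{-j}Z_{ij}^2 .$$
By (3), this is at most $66s\tau^2$ except with probability $e^{-s}$.

**Retained coordinates.** A small coordinate passes each level with probability at most $\mathbb P(|Z|\ge4)<10^{-3}$. The number $N_j$ of small coordinates that would pass levels $0,\dots,j-1$ is therefore dominated by $\mathrm{Bin}(|P|,10^{-3j})$.

Suppose that the final set is $A_j$, where necessarily $j\ge1$, and that $|A_j|>2s$. Then $|A_j|>4^{-j}|P|$ and $N_j>|A_j|/2$. Hence $N_j\ge n_j:=\lceil\max\{s,4^{-j}|P|/2\}\rceil$. Moreover,
$$\mathbb P(N_j\ge n_j)\le\Big(\frac{e|P|10^{-3j}}{n_j}\Big)^{n_j}\le(2e\cdot250^{-j})^{n_j}\le40^{-js}.$$
Summing over $j\ge1$, the final set has at most $2s$ elements except with probability $e^{-s}$. The final probes are fresh, so by (3) their squared error is then at most $8s\tau^2$, except with probability $e^{-s}$.

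The three contributions add up to $(1+66+8)s\tau^2=75s\tau^2$. ∎

## Appendix C: Proof of Lemma 2

We first recall median elimination. At level $l\ge1$, set $\epsilon_l=(\epsilon/3)(3/4)^l$ and $\delta_l=2^{-l}/200$. Play each of the $N\ge2$ remaining coordinates $\lceil8\epsilon_l^{-2}\log(4/\delta_l)\rceil$ times, and keep the empirically best $\lfloor N/2\rfloor\ge N/3$. Stop when one remains.

A one-sided error of $\epsilon_l/2$ has probability at most $\delta_l/4$. The best remaining mean drops by more than $\epsilon_l$ only if the best coordinate is underestimated by $\epsilon_l/2$, or all retained coordinates are overestimated by that amount. By Markov's inequality, this has probability at most $\delta_l/4+3\delta_l/4$. Summing errors, failure probabilities and costs over $l$ gives the guarantee in Section 3.

**Proof of the first claim.** Step 1 makes $O(L_k)$ calls, each of cost $O((d/m)\cdot mk/\rho^2)$. Steps 2 and 3 cost $O(k^2L_k/\rho^2)$, and $k\le d$.

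In stage two, $x\ge\rho/(8k)$. There are therefore $O(L_k)$ iterations, and $pd\ge pk\ge1$, so that $|P|\le2pd$. Also $p\le1$ and $\tau\le1$. By Lemma 1, each iteration costs at most $36pd/\tau^2=36Kdk/(\eta\rho^2)$.

**Proof of the second claim.**

*Stage one.* Since $\sum_{m\le k}\rho/(4\sqrt{mk})\le\rho/2<r^2-\Delta_k$, there is a smallest $m_*\le k$ with
$$\gamma:=\theta_{(m_*)}^2\ge\frac{\rho}{4\sqrt{m_*k}}\ge\frac\rho{4k}.$$
By minimality, the entries of rank less than $m_*$ have energy at most $\rho/2$. Consequently,
$$\sum_{i:\ \theta_i^2\le\gamma}\theta_i^2\ge r^2/2.\tag{4}$$

Let $m$ be the power of two with $m\le m_*<2m$. The set $P_m$ misses the $m$ largest entries with probability at most $e^{-6}<1/200$. The tolerance in step 1 for this $m$ is at most $\gamma/4$, and the tolerance in step 2 is at most $\gamma/8$. Finally, $|\bar Y-\theta_I^2|\le\rho/(32k)\le\gamma/8$ except with probability $\mathbb P(|Z|>3)<1/200$. With probability at least $49/50$, we obtain $\theta_I^2\ge5\gamma/8$ and
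$$\gamma/4\le x\le\theta_I^2.\tag{5}$$

*Stage two.* Condition on the history before an iteration, and suppose that $\alpha=\langle u,\theta\rangle$ satisfies $\alpha^2\ge x$. Put $\bar p=|P|/d\ge p$, so that $\bar pr^2\ge Kx$ and $1/(\bar pk)\le4\gamma/(Kx)$.

The events $\{i\in P\}$ are negatively correlated. For weights $w_i\in[0,w]$ with sum at most $W$, the variable $\sum_{i\in P}w_i$ therefore has variance at most $\bar pwW$. By Chebyshev's inequality, it deviates from its mean by $\lambda\bar pW$ or more with probability at most $w/(\lambda^2\bar pW)$.

Let $S$ index the $k$ largest entries of $\theta$. Entries outside $S$ have square at most $\gamma$. We apply the deviation bound three times.

- By (4), with $W=r^2$ and $\lambda=1/4$, we have $\|\theta_P\|^2\ge\bar pr^2/4$ except with probability $16\gamma/(Kx)$.
- With $W=\eta r^2$ and $\lambda=1$, we have $\|\theta_{P\setminus S}\|^2\le2\eta\bar pr^2$ except with probability $\gamma/(\eta Kx)$.
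- With $W=k$ and $\lambda=1$, we have $|P\cap S|\le2\bar pk$ except with probability $4\gamma/(Kx)$.

On these events, Lemma 1 applies to $\mu=\alpha\theta_P$ with $s=2\bar pk+2\eta\alpha^2\bar pr^2/\tau^2$. Its failure probability is at most $3e^{-2\bar pk}\le1/(\bar pk)\le4\gamma/(Kx)$. Since $k\tau^2=\eta x\rho\le\eta\alpha^2r^2$, it gives
$$\|\hat\mu-\mu\|^2\le300\eta\alpha^2\bar pr^2\le1200\eta\|\mu\|^2=\|\mu\|^2/2 .$$
The new anchor $u'$ is then supported on $P$, and (1) yields
$$\langle u',\theta\rangle^2\ge\|\theta_P\|^2/2\ge Kx/8\ge2x.$$

The invariant $\langle u,\theta\rangle^2\ge x$ thus survives an iteration except with probability $2424\gamma/(Kx)$. As $x$ doubles from its value in (5), these probabilities sum to at most $8\cdot2424/K<1/50$. The algorithm ends with $x>\rho/K$, and the total failure probability is at most $1/25<1/16$. ∎

## Appendix D: Proof of Lemma 3

Let $H$ be the history of the first $n$ rounds, including the internal randomness. Put $x_t=\mathbb E\langle a_t,\theta\rangle^2$ and $\mathcal S=(J_b,\xi_b)_{b\le k}$. Note that $k\ell\ge d/2$.

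For fixed $\mathcal S$ and $v$, and uniform signs, $\langle v,\theta\rangle$ is sub-Gaussian with variance proxy $\beta^2$. Hence $\mathbb E_\sigma\exp(\langle v,\theta\rangle^2/(4\beta^2))\le\sqrt2$. Apply the Donsker–Varadhan inequality to the posterior of $\sigma$ given $(\mathcal S,H)$ and average. In terms of conditional mutual information,
$$\mathbb E\langle v,\theta\rangle^2\le2\beta^2+4\beta^2I(\sigma;H\mid\mathcal S).\tag{6}$$

**Proof of the first claim.** Write $h^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$, so that $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$. Fix a block $b$, its position $J_b$, and all other blocks. Let $\mathbb P^+,\mathbb P^-,\mathbb P^0$ be the laws of $H$ when $\theta_{J_b}$ equals $\beta,-\beta,0$, respectively. Put $h_b=h(\mathbb P^+,\mathbb P^-)$.

Let $z_t$ be the inner product of $a_t$ with the parameter whose block $b$ is zero. The chain rule for relative entropy gives
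$$\mathrm{KL}(\mathbb P^0\|\mathbb P^\pm)=\frac12\,\mathbb E^0\sum_t\big(\pm2\beta a_{tJ_b}z_t+\beta^2a_{tJ_b}^2\big)^2.$$
By the triangle inequality for $h$ and the bound $a_{tJ_b}^2\le1$,
$$h_b^2\le2\,\mathrm{KL}(\mathbb P^0\|\mathbb P^+)+2\,\mathrm{KL}(\mathbb P^0\|\mathbb P^-)\le2\beta^2\,\mathbb E^0\sum_ta_{tJ_b}^2(4z_t^2+\beta^2).$$

The law $\mathbb P^0$ does not depend on $J_b$. Averaging over $J_b$ therefore replaces $a_{tJ_b}^2$ by $\|a_t^{(b)}\|^2/\ell$, where $a_t^{(b)}$ is the restriction of $a_t$ to block $b$. Averaging over the other blocks turns $\mathbb E^0$ into $\mathbb E[\,\cdot\mid\xi_b=0]$, under which $z_t=\langle a_t,\theta\rangle$. For nonnegative variables, this conditional expectation is at most $2\,\mathbb E$. Since $\sum_b\|a_t^{(b)}\|^2\le1$,
$$\sum_b\mathbb Eh_b^2\le\frac{4\beta^2}\ell\sum_{t\le n}(4x_t+\beta^2).\tag{7}$$

The signs are independent, so $I(\sigma;H\mid\mathcal S)\le\sum_bI(\sigma_b;H\mid\mathcal S,\sigma_{-b})$. When $\xi_b=0$, the history carries no information about $\sigma_b$. When $\xi_b=1$, bounding relative entropy by the $\chi^2$-divergence shows that the information is at most
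$$\int\frac{(d\mathbb P^+-d\mathbb P^-)^2}{2(d\mathbb P^++d\mathbb P^-)}\le h_b^2 .$$
Thus $I(\sigma;H\mid\mathcal S)\le\frac12\sum_b\mathbb Eh_b^2$.

Set $y_t=x_t+\beta^2/4$ and $\kappa=32\beta^4/\ell\le64\rho^2/(dk)$. By (6) and (7),
$$\mathbb E\langle v,\theta\rangle^2+\frac{\beta^2}4\le\frac94\beta^2+\kappa\sum_{t\le n}y_t .$$
This holds for every $n$, and in particular for $v=a_{n+1}$. By induction, the right side is at most $\frac94\beta^2(1+\kappa)^n$, which proves the claim.

**Proof of the second claim.** Condition on the actions, which are independent of $\theta$. Comparing with Gaussian observations centered at their conditional means gives
$$I(\sigma;H\mid\mathcal S)\le\frac12\sum_t\mathbb E\operatorname{Var}\big(\langle a_t,\theta\rangle^2\mid\mathcal S\big)\le\beta^4\sum_t\sum_{b\ne b'}\mathbb E\big[a_{tJ_b}^2a_{tJ_{b'}}^2\big]\le\frac{n\beta^4}{\ell^2}\le\frac{4n\rho^2}{d^2}.$$
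Substituting into (6) completes the proof. ∎

## Appendix E: The Accuracy Term in Theorem 4

Let $k'=k-1$. On coordinates $2,\dots,d$, use the prior (2) with $k'$ blocks of size $\ell=\lfloor(d-1)/k'\rfloor$ and with $\beta^2=64\varepsilon\rho/k'$. Set $\theta_1=\sqrt\rho/2$. Since $\varepsilon\le1/128$, every draw lies in $\Theta(k,\rho)$. The fixed first coordinate does not affect the proof of (7), so
$$\sum_b\mathbb Eh_b^2\le\frac{20\beta^2\rho n}\ell.\tag{8}$$

Take an $\varepsilon$-accurate policy, and flip the sign of its output so that $v_1\ge0$. On success, one of $\pm rv$ is within squared distance $2\varepsilon\rho<\theta_1^2$ of $\theta$. That vector has a positive first entry, so it is $rv$.

Call block $b$ *wrong* if $\xi_b=1$ and $\sigma_bv_{J_b}\le0$. Each wrong block contributes at least $\beta^2$ to $\|rv-\theta\|^2$, so on success at most $k'/32$ blocks are wrong. Failure has probability at most $1/4$ for every $\theta$, and $\mathbb E\sum_b\xi_b=k'/2$. The expected number of wrong blocks is therefore at most $k'/32+k'/8=5k'/32$.

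By the two-point testing bound, block $b$ is wrong with probability at least $\frac14(1-\mathbb Eh_b)$. Hence $\sum_b\mathbb Eh_b\ge3k'/8$, and the Cauchy–Schwarz inequality gives $\sum_b\mathbb Eh_b^2\ge9k'/64$. Comparing with (8), and using $k'\ell\ge d/4$ and $k'\ge k/2$,
$$n\gtrsim\frac{k'\ell}{\beta^2\rho}\gtrsim\frac{dk}{\varepsilon\rho^2}.$$
This completes the proof of Theorem 4. ∎
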